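# Avoidable sets and exact moment conditions for the Markov chain central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Geyer (1994) showed that a geometrically ergodic chain has a central limit theorem (CLT) for every function with $2+\epsilon$ moments. We replace both hypotheses by one condition. Call a set $n$-avoidable if $n$ consecutive states of the stationary chain miss it with probability at least $1/4$, and let $b_n(F)$ be the supremum of the integrals of $F$ over such sets. For any stationary Markov chain and any integrable $F\ge1$, all functions bounded in modulus by $F$ have a $\sqrt n$ CLT if and only if $\sum b_n(F)^2<\infty$. Irreducibility, reversibility and mixing are not assumed. When the stationary distribution is nonatomic, this gives the exact tail condition for the CLT for each individual chain, and we determine which conditions occur among geometrically ergodic chains.

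---

Theorem 2 of Chan and Geyer (1994), in their discussion of Tierney (1994), is the usual justification for Monte Carlo standard errors. It gives a CLT for $f$ when the chain is geometrically ergodic and $\pi|f|^{2+\epsilon}<\infty$. The mixing theorem of Doukhan, Massart and Rio (1994) lowers the requirement to $\pi(f^2\log^+|f|)<\infty$. A second moment alone is not enough [Bradley (1983) and Häggström (2005)], though it is enough if the chain is also reversible [Roberts and Rosenthal (1997)]. Each of these results concerns the worst chain in a class. None says what moment a given sampler needs.

Two kinds of necessary and sufficient condition are known. The first treats one function of an irreducible aperiodic chain. A CLT holds exactly when the centered sum over a regeneration tour is square integrable [Chen (1999) and Bednorz, Łatuszyński and Latała (2008)], or exactly when the Poisson equation has a solution with square-integrable martingale increments [Brown, Rosenthal and Zhou (2026)]. These tests are not expressed in terms of the size of the function. The second kind treats one particular space of functions: the bounded functions of a Harris chain [Cogburn (1972) and Chen (1999)], or $L^2$ under reversibility or related spectral assumptions [Cuny and Lin (2026)].

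Theorem 4 below treats every stationary chain and every integrable envelope $F\ge1$. Its consequence for moments is Theorem 5. Let $m_n$ be the supremum of the probabilities of $n$-avoidable sets, and let $Q$ be an integrable upper quantile function, not identically zero. Then

$$\sum_{n\ge1}\left(\int_0^{m_n}Q(s)\,ds\right)^2<\infty \tag{1}$$

implies a CLT for all functions whose tails are dominated by $Q$. If $\pi$ is nonatomic, (1) is also necessary for this. For such a chain, therefore, every sufficient condition that only bounds the tails of $f$ implies (1). This includes the condition of Doukhan, Massart and Rio at any mixing rate.

**Avoidable sets.** Let $X_0,X_1,\dots$ be a Markov chain with kernel $P$, invariant probability $\pi$ and transition operator $(Tu)(x)=\int u(y)P(x,dy)$. The chain is stationary unless we say otherwise. Write
$$S_nf=\sum_{k<n}f(X_k),\qquad \bar f_n=S_nf/n,\qquad \pi(f;A)=\int_Af\,d\pi .$$
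An integrable $f$ *has a CLT* if $\sqrt n(\bar f_n-\pi f)$ converges weakly to a normal distribution with mean 0, possibly degenerate.

*Ergodic* has its meaning from ergodic theory: the only integrable solutions of $Tu=u$ are constants. *Harris ergodic* means aperiodic and positive Harris recurrent, on a countably generated space. A Harris ergodic chain is *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|\le M(x)r^n$ with $r<1$ and $\pi M<\infty$. The letter $K$ denotes a finite positive constant that may change from line to line.

A measurable set $A$ is *$n$-avoidable* if
$$\Pr(X_k\notin A\text{ for }0\le k<n)\ge\tfrac14 .$$
In particular every set is 0-avoidable. For $F\ge0$ put

$$b_n(F)=\sup\{\pi(F;A):A\text{ is $n$-avoidable}\},\qquad m_n=b_n(1). \tag{2}$$

Thus $b_n(F)$ measures how much of the integral $\pi F$ a run of length $n$ can fail to see. It is nonincreasing in $n$, so $\sum b_n(F)^2$ and $\sum 2^jb_{2^j}(F)^2$ converge together. Subsets of $n$-avoidable sets are $n$-avoidable. If $m_n\to0$ the chain is ergodic, since an invariant set of probability at most $1/2$ is $n$-avoidable for every $n$.

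We shall use Hardy's inequality in the form

$$\sum_j2^j\Big(\sum_{i\ge j}a_i\Big)^2\le12\sum_i2^ia_i^2,\qquad a_i\ge0, \tag{3}$$

which follows by convolving $2^{i/2}a_i$ with a geometric sequence of ratio $2^{-1/2}$. For integrable $u$ put
$$\nabla u=u(X_1)-u(X_0),\qquad Du=u(X_1)-Tu(X_0),$$
and let $M_n(u)=\sum_{k<n}[u(X_{k+1})-Tu(X_k)]$. This is a martingale with stationary increments, and

$$S_n(I-T)u=u(X_0)-u(X_n)+M_n(u). \tag{4}$$

The first lemma turns information about avoidable sets into information about sums along paths. Estimating a function through the capacities of its level sets is the method of Maz'ya (2011). The use of hitting times of all large sets at once has a precedent in the work of Oliveira (2012) and Peres and Sousi (2015) on mixing times.

**LEMMA 1.** *Suppose the chain is ergodic, $F\ge0$ and $\Gamma=\sum_{n\ge0}b_n(F)^2<\infty$. For a set $C$ with $\pi(C)\ge1/2$, let $\zeta=\min\{k\ge0:X_k\in C\}$ and*
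$$g_C(x)=E_x\sum_{k<\zeta}F(X_k).$$
*Then $g_C(X_n)/\sqrt n\to0$ almost surely. Moreover,*

$$\pi\big(F\,(g_C-y)^+\big)\le\eta(y),\qquad y\ge0, \tag{5}$$

*where $\eta$ is finite, does not depend on $C$ and tends to 0 at infinity.*

PROOF. Write $g=g_C$. Let $\mu$ be the restriction of $\Pr$ to $\{X_0\in C\}$, and let $\tau=\min\{k\ge1:X_k\in C\}$. The states $X_k$ with $0<k<\tau$ form the *excursion*. Kac's formula says that

$$\pi(h;C^c)=\mu\Big(\sum_{0<k<\tau}h(X_k)\Big),\qquad h\ge0. \tag{6}$$

Let $W$ be the sum of $F$ over the excursion and $g^*$ the maximum of $g$ over it, both being 0 if it is empty. On $\{0<k<\tau\}$ the Markov property gives $g(X_k)\le E(W\mid X_0,\dots,X_k)$. Since $\mu(W)\le\pi F=b_0(F)<\infty$, the maximal inequality shows that $g^*$ is finite $\mu$-a.e. By (6), $g$ is finite $\pi$-a.e. Doob's inequality, the Markov property and (6) also give

$$\|g^*\|^2\le4\mu(W^2)\le8\,\mu\Big(\sum_{0<k\le j<\tau}F(X_k)F(X_j)\Big)=8\pi(Fg), \tag{7}$$

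where the norm is that of $L^2(\mu)$.

For $t>0$ put $B(t)=b_{\lfloor1/(4t)\rfloor}(F)$. This function is nondecreasing, and $\int_0^\infty(B(t)/t)^2dt=4\Gamma$. Suppose $A\subset C^c$ and the excursions that visit $A$ have $\mu$-measure at most $t$. A path that starts in $C$ and visits $A$ before time $n$ does so in an excursion begun at one of the times $0,\dots,n-1$. Hence $A$ is missed with probability at least $1/2-nt$. Taking $n=\lfloor1/(4t)\rfloor$ shows that $\pi(F;A)\le B(t)$.

Apply this to $A=\{g>\lambda\}$, and write $c(\lambda)=\mu(g^*>\lambda)$. We obtain $\pi(F;g>\lambda)\le B(t)$ for all $t>c(\lambda)$, so
$$\pi(F;g>\lambda)\le2\int_0^{2c(\lambda)}\frac{B(t)}t\,dt .$$
This also holds when $c(\lambda)=0$, because $B(0+)=0$. Let $\Lambda(t)$ be the length of $\{\lambda>0:2c(\lambda)>t\}$, so that $\int_0^\infty\Lambda^2dt=2\|g^*\|^2$. Integrating over $\lambda>y$ and using Fubini and Cauchy–Schwarz gives

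$$\pi\big(F(g-y)^+\big)\le2\int_0^{2c(y)}\frac{B(t)}t\Lambda(t)\,dt\le2\sqrt2\,\|g^*\|\left(\int_0^{2c(y)}\frac{B(t)^2}{t^2}\,dt\right)^{1/2}. \tag{8}$$

If $\|g^*\|$ is finite, (7) and (8) with $y=0$ give $\|g^*\|\le46\sqrt\Gamma$. In general, apply this conclusion to $F_N=F1_{\{g\le N\}}$, for which $b_n(F_N)\le b_n(F)$. The corresponding function $g_N$ is at most $N$, by the strong Markov property at the first entrance to $\{g\le N\}$. Since $g$ is finite a.e., $g_N\uparrow g$ a.e., and the same bound on $\|g^*\|$ follows. Now $c(y)\le46^2\Gamma/y^2$, so (8) implies (5).

Finally, let $Y_i$ be the random variable $1_{\{X_0\in C\}}g^*$ shifted by $i$ steps. The $Y_i$ are identically distributed and square integrable, so $Y_i/\sqrt i\to0$ almost surely by Borel–Cantelli. For $n\ge\zeta$ we have $g(X_n)\le\max_{i\le n}Y_i$. □

The next two lemmas are needed for the converse. The construction in Lemma 2 is that of Brown, Rosenthal and Zhou (2026, proof of Theorem 2.1). They assume irreducibility and aperiodicity, which a weak compactness argument lets us avoid.

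**LEMMA 2.** *Suppose the chain is ergodic, $f$ is integrable, and for some $R>0$*
$$\Pr(|S_nf|>R\sqrt n)\le\tfrac18\quad\text{for all }n.$$
*Then there are bounded functions $u_k$ with $(I-T)u_k\to f$ in $L^1(\pi)$ and $\|Du_k\|_2\le4R$.*

PROOF. For small $t>0$ put $\epsilon=2R^2t^2$ and
$$v_t(x)=\epsilon\sum_{n\ge0}(1-\epsilon)^nE_xe^{itS_nf}.$$
Then $|v_t|\le1$ and $v_t=\epsilon+(1-\epsilon)e^{itf}Tv_t$. It follows that
$$\|Dv_t\|_2^2=\pi|v_t|^2-\pi|Tv_t|^2\le2\epsilon$$
and

$$(I-T)v_t=\epsilon(1-e^{itf}Tv_t)+(e^{itf}-1)Tv_t. \tag{9}$$

The hypothesis gives $E\cos(tS_nf)\ge3/4-R^2t^2n/2$, whence $\operatorname{Re}\pi v_t\ge1/2$.

Let $t\to0$ along a sequence for which $v_t$ converges weakly in $L^2(\pi)$. By (9) the limit is invariant. It is therefore a constant $z$, and $|z|\ge1/2$. The functions $Tv_t$ are uniformly bounded and have the same weak limit, while $(e^{itf}-1)/t\to if$ in $L^1(\pi)$. So by (9) the functions $u_t=\operatorname{Re}[v_t/(izt)]$ satisfy $(I-T)u_t\to f$ weakly in $L^1(\pi)$. Also $\|Du_t\|_2^2\le8\epsilon/t^2=16R^2$. By Mazur's theorem, suitable convex combinations of the $u_t$ give convergence in norm, and they obey the same bound. □

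**LEMMA 3.** *Suppose $m_\ell<1/32$ and $n\ge8\ell^2$. Let $F\ge0$ be integrable, let $A$ be $n$-avoidable, and put $a=\pi(F;A)$ and $f=F1_A-a$. Then every bounded $u$ satisfies*
$$\sqrt n\,a\le18\big(\|Du\|_2+\sqrt n\,\|f-(I-T)u\|_1\big).$$

PROOF. Write $\delta=\|f-(I-T)u\|_1$. Choose quantiles $y\le z$ of $u$ with
$$\pi(u<y)\le\tfrac1{32}\le\pi(u\le y),\qquad \pi(u>z)\le\tfrac1{32}\le\pi(u\ge z).$$
Neither $\{u\le y\}$ nor $\{u\ge z\}$ is $\ell$-avoidable. With probability at least $1/2$ both are visited before time $\ell$, and then $z-y\le\sum_{k<\ell}|u(X_{k+1})-u(X_k)|$. Hence
$$z-y\le2\ell\|\nabla u\|_1\le2\ell(\|Du\|_2+2a+\delta).$$

Consider the event that $X_0,\dots,X_{n-1}$ miss $A$ and that $u(X_0)$ and $u(X_n)$ both lie in $[y,z]$. It has probability at least $1/4-4/32=1/8$. On it $S_nf=-na$, so by (4)
$$na\le|S_n(f-(I-T)u)|+|M_n(u)|+z-y .$$
Averaging over this event gives
$$na\le8n\delta+8\sqrt n\|Du\|_2+2\ell(\|Du\|_2+2a+\delta).$$
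Since $4\ell\le n/2$ and $2\ell\le\sqrt n$, the result follows. □

**Central limit theorems.** For $f\in L^2(\pi)$ let $\gamma_k(f)$ be the lag $k$ autocovariance. The two usual expressions for the variance in the CLT are

$$\sigma(f)^2=\lim_{n\to\infty}n\operatorname{var}\bar f_n \tag{10}$$

and

$$\sigma(f)^2=\gamma_0(f)+2\sum_{k\ge1}\gamma_k(f). \tag{11}$$

**THEOREM 4.** *For any stationary Markov chain and any integrable $F\ge1$, the following are equivalent:*

(a) $\sum_nb_n(F)^2<\infty$;

(b) *every $f$ with $|f|\le F$ has a CLT;*

(c) *for every $f$ with $|f|\le F$, the sequence $\sqrt n(\bar f_n-\pi f)$ is tight.*

*Suppose these hold and $|f|\le F$. Then $f\in L^2(\pi)$, and $S_n(f-\pi f)$ differs from a martingale with stationary, ergodic, square-integrable increments by $o(\sqrt n)$, almost surely and in $L^2$. The variance in the CLT is given by (10).*

*If the chain is also Harris ergodic, the CLT holds for every initial distribution, and (11) holds with absolute convergence.*

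PROOF. Clearly (b) implies (c).

*Proof that (a) implies (b).* Since $m_n\le b_n(F)\to0$, the chain is ergodic and Lemma 1 applies. For $C=\{F\le2\pi F\}$ we have $g_C\ge F$ off $C$, so (5) shows that $F\in L^2(\pi)$.

We first record a comparison principle. Suppose $u$ is integrable, has median 0, and satisfies $|(1+\epsilon)u-Tu|\le\kappa F$ for some $\epsilon\ge0$. Then

$$|u|\le\kappa\max(g_C,g_{C'})\quad\text{a.e.},\qquad C=\{u\le0\},\quad C'=\{u\ge0\}. \tag{12}$$

Indeed $u^+\le1_{C^c}(\kappa F+Tu^+)$, and iteration gives
$$u^+(x)\le\kappa g_C(x)+E_x[u^+(X_n);\zeta\ge n].$$
The last term tends to 0 in $L^1(\pi)$, because the $u^+(X_n)$ are identically distributed and $\Pr(\zeta\ge n)\to0$. The same argument applies to $-u$.

Now center $f$, so that $\pi f=0$ and $f/F$ is bounded. As in Kipnis and Varadhan (1986) and Tóth (1986), consider the resolvent
$$v_\epsilon=((1+\epsilon)I-T)^{-1}f,\qquad\epsilon>0 .$$
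Let $r_\epsilon$ be a median of $v_\epsilon$ and put $u_\epsilon=v_\epsilon-r_\epsilon$. Since $|\epsilon r_\epsilon|\le\sqrt2\|\epsilon v_\epsilon\|_2\le\sqrt2\|f\|_2$ and $F\ge1$, there is a $\kappa$ independent of $\epsilon$ with
$$|(1+\epsilon)u_\epsilon-Tu_\epsilon|=|f-\epsilon r_\epsilon|\le\kappa F .$$
By (12) and (5), the $u_\epsilon$ are uniformly integrable with respect to the finite measure $F\,d\pi$. Taking the inner product of the resolvent equation with $v_\epsilon$ gives

$$\epsilon\|v_\epsilon\|_2^2+\tfrac12\|\nabla u_\epsilon\|_2^2=\pi(fu_\epsilon). \tag{13}$$

The right-hand side is bounded. Hence $\epsilon v_\epsilon\to0$ in $L^2(\pi)$, and $\nabla u_\epsilon$ is bounded in $L^2$.

By the Dunford–Pettis theorem, every sequence $\epsilon\to0$ has a subsequence along which $u_\epsilon$ converges weakly in $L^1(F\,d\pi)$, say to $u$. Then $\pi(fu_\epsilon)\to\pi(fu)$. The convergence is also weak in $L^1(\pi)$, so $(I-T)u=f$. Likewise $\nabla u_\epsilon\to\nabla u$ weakly in $L^1$, and hence weakly in $L^2$.

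Let $\varphi$ be a convex function with $\varphi'(s)=\max(-N,\min(s,N))$. Then
$$\varphi(t)-\varphi(s)-\varphi'(s)(t-s)\le\tfrac12(t-s)^2 .$$
Put $s=u(X_0)$ and $t=u(X_1)$ and take expectations. The first two terms are integrable and cancel, leaving $\pi(f\varphi'(u))\le\frac12\|\nabla u\|_2^2$. Letting $N\to\infty$ gives $\pi(fu)\le\frac12\|\nabla u\|_2^2$.

Compare this with (13). By weak lower semicontinuity of the norm, along the subsequence

$$\epsilon\|v_\epsilon\|_2^2\to0\qquad\text{and}\qquad\nabla u_\epsilon\to\nabla u\ \text{ in }L^2. \tag{14}$$

By ergodicity, the equation $(I-T)u=f$ determines the integrable function $u$ up to a constant. Hence (14) holds as $\epsilon\to0$ without passing to a subsequence. In particular $Du=\nabla u+f(X_0)$ is in $L^2$, and $Dv_\epsilon\to Du$ in $L^2$.

By (4), $S_nf-M_n(u)=u(X_0)-u(X_n)$. This is $o(\sqrt n)$ almost surely, by Lemma 1 and by (12) applied to $u$ minus a median. Also, (4) for $v_\epsilon$ with $\epsilon=1/n$ gives
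$$\|S_nf-M_n(u)\|_2\le3\|v_{1/n}\|_2+\sqrt n\,\|Dv_{1/n}-Du\|_2=o(\sqrt n).$$
The CLT for stationary, ergodic, square-integrable martingale differences [Billingsley (1961)] now gives (b) and (10), with $\sigma(f)^2=\|Du\|_2^2$.

*Proof that (c) implies (a).* We begin by making the tightness uniform; compare Cuny and Lin (2026, Proposition 2.1). Write $Z_nf=\sqrt n(\bar f_n-\pi f)$, and consider the Banach space with norm $\|f/F\|_{L^\infty(\pi)}$. The sets
$$\{f:\Pr(|Z_nf|>j)\le\tfrac1{16}\text{ for all }n\},\qquad j=1,2,\dots,$$
are closed by Fatou's lemma, and by (c) they cover the space. By Baire's theorem one of them contains a ball. Taking differences and rescaling, we obtain $R>0$ such that

$$\Pr(|Z_nf|>R)\le\tfrac18\qquad\text{for all $n$ and all }|f|\le F. \tag{15}$$

If $A$ is $n$-avoidable, then $Z_n(F1_A)=-\sqrt n\,\pi(F;A)$ with probability at least $1/4$. So (15) gives $m_n\le b_n(F)\le R/\sqrt n$. The chain is therefore ergodic, and we may fix $\ell$ with $m_\ell<1/32$. This bound on $b_n(F)$ falls just short of (a). To close the gap we use all time scales together.

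Let $J$ be a finite interval of integers $j$ satisfying $2^j\ge8\ell^2$. For $j\in J$ let $E_j$ be $2^j$-avoidable, and put
$$A_j=E_j\setminus\bigcup_{i\in J,\ i>j}E_i,\qquad a_j=\pi(F;A_j),\qquad f_j=F1_{A_j}-a_j .$$
The $A_j$ are disjoint, so $|\sum_je_jF1_{A_j}|\le F$ for every sign vector $e\in\{-1,1\}^J$. By (15) and Lemma 2 there are bounded $u_k^e$ with $(I-T)u_k^e\to\sum_je_jf_j$ in $L^1(\pi)$ and $\|Du_k^e\|_2\le4R$. Define
$$u_{k,j}=2^{-|J|}\sum_ee_ju_k^e .$$
Then $(I-T)u_{k,j}\to f_j$ in $L^1(\pi)$. Bessel's inequality for the orthonormal functions $e\mapsto e_j$ gives
$$\sum_{j\in J}\|Du_{k,j}\|_2^2\le2^{-|J|}\sum_e\|Du_k^e\|_2^2\le16R^2 .$$

Apply Lemma 3 to $A_j$ and $u_{k,j}$ with $n=2^j$, and let $k\to\infty$. The result is $\sum_{j\in J}2^ja_j^2\le(72R)^2$. Since $\pi(F;E_j)\le\sum_{i\in J,\,i\ge j}a_i$, inequality (3) gives
$$\sum_{j\in J}2^j\pi(F;E_j)^2\le12(72R)^2 .$$
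Taking the supremum over the $E_j$ and then over $J$ proves (a).

*The Harris ergodic case.* For any initial distribution $\nu$ we have $\|\nu P^k-\pi\|\to0$, and the first $k$ terms of the sum are negligible after division by $\sqrt n$. So the CLT holds under $\nu$.

For (11) we use two facts about a Harris ergodic chain and an integrable $F\ge1$ [Meyn and Tweedie (1993), Theorem 14.0.1 and Section 14.2]. First, there are petite sets $C$, of probability arbitrarily near 1, for which $E_x\sum_{k<\tau}F(X_k)$ is bounded over $x\in C$. Here $\tau$ is the return time to $C$. Second, if $C$ is petite and an integrable $V\ge0$ satisfies $TV+F\le V+K1_C$, then
$$\sum_{k\ge0}\sup_{|h|\le F}|T^kh(x)-\pi h|\le K'(V(x)+1)$$
for some constant $K'$.

Take $C$ as in the first fact, with $\pi(C)\ge1/2$. Then $V=g_C$ satisfies the drift inequality, and $\pi V\le\pi(FV)<\infty$ by (5). For $|f|\le F$ it follows that $\sum_k|\gamma_k(f)|\le K'\pi(F(V+1))<\infty$. Hence (10) and (11) agree. □

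The theorem concerns all functions under an envelope. A particular signed function can have a CLT because of cancellation, and no condition on its size can detect that.

**Moment conditions.** The upper quantile function of $|f|$ is
$$Q_f(s)=\inf\{y\ge0:\pi(|f|>y)\le s\},\qquad0<s<1 .$$
A bound on the tails of $f$ is a bound $Q_f\le Q$. The next theorem shows that for such hypotheses, when $\pi$ is nonatomic, the chain matters only through the sequence $m_n$.

Write $H(t)=\int_0^{\min(t,1)}Q(s)\,ds$. This function is nondecreasing and concave with $H(0)=0$, hence subadditive. Condition (1) reads $\sum H(m_n)^2<\infty$.

**THEOREM 5.** *Consider any stationary Markov chain. Let $Q$ be nonnegative, nonincreasing, integrable on $(0,1)$ and not identically zero.*

(a) *If (1) holds, then for every $f$ with $Q_f\le Q$ the conditions of Theorem 4 hold with $F=1+|f|$. In particular $f$ has a CLT.*

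(b) *If (1) fails and $\pi$ is nonatomic, there is an $f$ with $Q_f\le Q$ for which $\sqrt n(\bar f_n-\pi f)$ is not tight.*

PROOF. We have $\pi(|f|;A)\le H(\pi(A))$, and concavity gives $m_n\le H(m_n)/H(1)$. Hence $b_n(1+|f|)\le KH(m_n)$, which proves (a).

For (b), suppose tightness holds whenever $Q_f\le Q$. We show that (1) follows. The integrable functions for which tightness holds form a linear space. This space contains the bounded functions, because $Q$ is bounded away from 0 on some $(0,\delta)$ and the state space splits into finitely many sets of probability at most $\delta$.

Choose $2^j$-avoidable sets $E_j$ with $\pi(E_j)\ge m_{2^j}/2$, and put $G_j=\bigcup_{i\ge j}E_i$. These sets decrease. Since $\pi$ is nonatomic, there is a function $U$, uniform on $(0,1)$ under $\pi$, such that $G_j=\{U\le\pi(G_j)\}$ up to null sets for every $j$. It is constructed separately on $G_0^c$, on each $G_j\setminus G_{j+1}$ and on $\bigcap_jG_j$.

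Let $F=1+Q(U)$. Every $f$ with $|f|\le F$ is the sum of a bounded function and a function dominated by $Q(U)$. So (c) of Theorem 4 holds, and $\sum_i2^ib_{2^i}(F)^2<\infty$. But
$$H(m_{2^j})\le2H(\pi(G_j))=2\pi(Q(U);G_j)\le2\sum_{i\ge j}b_{2^i}(F).$$
Now (3) gives (1). □

The moments relevant to geometric ergodicity are

$$\pi\big(f^2(\log^+|f|)^\theta\big)<\infty. \tag{16}$$

**COROLLARY 6.** *Let $\theta>0$. For any stationary Markov chain, every $f$ satisfying (16) has a CLT if and only if $m_n=O((\log n)^\theta/n)$. If $m_n$ is of exact order $(\log n)^\theta/n$, then (1) with $Q=Q_f$ is equivalent to (16).*

PROOF. Put $w(s)=(\log(e/s))^\theta$ and $Q=Q_f$. Condition (16) is equivalent to $\int_0^1wQ^2\,ds<\infty$. To see this, note that either condition gives $Q(s)\le Ks^{-1/2}$, hence $\log^+Q(s)\le K\log(e/s)$. In the other direction, the set where $Q(s)\le s^{-1/4}$ contributes finitely to the integral, and elsewhere $\log(1/s)\le4\log Q(s)$.

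Let $N(s)$ be the number of $n\ge1$ with $m_n>s$. Then

$$\sum_{n\ge1}H(m_n)^2=2\int_0^1N(s)H(s)Q(s)\,ds. \tag{17}$$

We also have
$$\int_0^1wQ^2\,ds\le\int_0^1\frac{w(s)}sH(s)Q(s)\,ds\le2\int_0^1wQ^2\,ds .$$
The first inequality follows from $H(s)\ge sQ(s)$. The second holds for the weights $1_{(0,t)}$ by Cauchy–Schwarz and Hardy's integral inequality, and for nonincreasing weights by superposition.

The upper bound on $m_n$ gives $N(s)\le Kw(s)/s$. A matching lower bound gives $N(s)\ge w(s)/(Ks)$ for small $s$. With (17) and Theorem 5(a), this proves the sufficiency and the last assertion.

Suppose finally that $nm_n/(\log n)^\theta$ is unbounded. Choose $n_j\ge3$ and $n_j$-avoidable sets $A_j$ whose probabilities $p_j$ satisfy $n_jp_j\ge2^j(\log n_j)^\theta$. Put
$$y_j^2=\frac{2^{-j}}{p_j(\log n_j)^\theta},\qquad F=\max\Big(1,\sup_jy_j1_{A_j}\Big).$$
Since $y_j\le n_j$, we have $\pi(F^2(\log F)^\theta)\le\sum_j2^{-j}$. On the other hand $n_j\to\infty$ and
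$$n_jb_{n_j}(F)^2\ge n_jp_j^2y_j^2\ge1 .$$
Since $b_n(F)$ is nonincreasing, $\sum b_n(F)^2=\infty$. By Theorem 4, some $f$ with $|f|\le F$ has no CLT. □

We can now describe all the exact forms that the theorem of Chan and Geyer takes for nonatomic $\pi$.

**THEOREM 7.** (a) *For a geometrically ergodic chain, $m_n\le K\log(en)/n$ for $n\ge1$. If $\pi$ is nonatomic, then also $m_n\ge3/(4n)$.*

(b) *Conversely, let $a_n$ be nonincreasing with $1/(Kn)\le a_n\le K\log(en)/n$. There is a geometrically ergodic chain with nonatomic $\pi$ for which (1) is equivalent, for every $Q$ as in Theorem 5, to $\sum H(a_n)^2<\infty$.*

PROOF. Let $A$ be $n$-avoidable with probability $p>0$. Then
$$\tfrac14n^2p^2\le\operatorname{var}(S_n1_A)\le2n\sum_{k\ge0}\min(p,Kr^k)\le Knp\log(e/p).$$
Either $p\le1/n$ or $\log(e/p)\le\log(en)$, and the upper bound follows. Any set of probability $3/(4n)$ is $n$-avoidable, which gives the lower bound.

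For (b), put $h_0=1$ and $h_j=\lceil2^ja_{2^j}\rceil$ for $j\ge1$. Column $j$ consists of the states $(j,l)$ with $1\le l\le h_j$. The chain climbs a column one step at a time. From the top of any column it moves to $(i,1)$ with probability $2^{-i-1}$. At every step we attach to the state a new independent label, uniform on $(0,1)$, which makes $\pi$ nonatomic. The state $(j,l)$ has stationary probability $2^{-j-1}/Z$, where $Z=\sum_j2^{-j-1}h_j\ge1$.

The tops of the columns form an atom that is reached from every state, and $h_0=1$ gives aperiodicity. Since $h_j=O(j)$, for small $\delta>0$ the function $V=e^{\delta(h_j-l)}$ is integrable and $TV$ is finite on the atom. Off the atom $TV=e^{-\delta}V$. This drift condition implies geometric ergodicity [Meyn and Tweedie (1993), Theorem 15.0.1].

The probability that column $j$ is visited before time $2^j$ is at most its stationary probability plus $1/2$. So for large $j$ the column is $2^j$-avoidable, and

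$$m_{2^j}\ge a_{2^j}/(2Z). \tag{18}$$

For the opposite bound, let $A$ be $n$-avoidable. Let $p_{jl}$ be the measure of the labels at $(j,l)$ that belong to $A$, and put $s_j=\sum_lp_{jl}\le h_j$. A complete climb of a freshly chosen column meets $A$ with probability
$$t=\sum_j2^{-j-1}\Big(1-\prod_l(1-p_{jl})\Big)\ge\sum_j2^{-j-2}\min(1,s_j).$$
By the law of large numbers, for large $n$ the first $\lfloor n/(2Z)\rfloor$ fresh climbs end before time $n$ with probability at least $7/8$. Avoidability then forces $(1-t)^{\lfloor n/(2Z)\rfloor}\ge1/8$, so $t\le K/n$. A column with $s_j>1$ has $2^{-j}\le4t$. Therefore
$$\pi(A)\le2t+\sum_{j:\,2^{-j}\le4t}2^{-j}h_j .$$
Both $2^{-j}$ and $2^{-j}h_j$ are at most $Ka_{2^j}$. Hence there is a fixed $k$ such that, for large $i$,

$$m_{2^i}\le K\sum_{j\ge i-k}a_{2^j}. \tag{19}$$

By (18), (19), the subadditivity of $H$ and (3), the series $\sum2^jH(m_{2^j})^2$ and $\sum2^jH(a_{2^j})^2$ converge together. □

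Part (a), Corollary 6 with $\theta=1$ and Theorem 4 recover the whole of Chan and Geyer's Theorem 2, including the variance formula and the arbitrary initial distribution, with the moment of Doukhan, Massart and Rio.

Now take $a_n=(\log(en))^\theta/n$ in part (b), with $0<\theta<1$. The calculation following (17) applies equally to $a_n$, and shows that the exact condition for this geometrically ergodic chain is (16). For it the mixing theorem asks too much, while a second moment is too little.

**Examples.** Suppose first that $I-T$ is invertible on the functions in $L^2(\pi)$ with mean 0. By (4), $\operatorname{var}(S_n1_A)\le Kn\pi(A)$. The first inequality in the proof of Theorem 7 then gives $m_n=O(1/n)$. By (17) and Hardy's inequality, (1) holds for every square-integrable $Q$. Thus the $L^2$ theorem that follows from Gordin and Lifšic (1978) and the $L^2\log L$ theorem for geometrically ergodic chains are two cases of one criterion. Such chains need not be irreducible. An example is an infinite family of independent copies of one stationary Gaussian autoregression with nonzero coefficient.

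For a Metropolis–Hastings example, let $\pi$ be uniform on $(0,1)$. Run the independence sampler with proposal density $q=c/w$, where $w(x)=(\log(e/x))^\theta$, $\theta>0$ and $c$ is a normalizing constant. The chain is reversible and Harris ergodic, and accepted moves have density $\min(q(x),q(y))$.

The interval $(0,p)$ is visited before time $n$ with probability at most $p+ncp/w(p)$. For large $n$ it is therefore $n$-avoidable when $p$ is a small multiple of $(\log n)^\theta/n$.

Conversely, let $A$ be $n$-avoidable with probability $p>0$. For every $x>1/2$,
$$P(x,A)\ge\int_0^p\min(q(1/2),q(y))\,dy\ge\frac{p}{Kw(p)} .$$
By the ergodic theorem, for large $n$ there are at least $\lfloor n/4\rfloor$ visits to $(1/2,1)$ before time $n-1$ with probability at least $7/8$. The strong Markov property gives
$$\Big(1-\frac{p}{Kw(p)}\Big)^{\lfloor n/4\rfloor}\ge\frac18 ,$$
so $p/w(p)\le K/n$.

Hence $m_n$ is of exact order $(\log n)^\theta/n$, and (16) is the exact moment condition for this sampler. This agrees with the criterion of Deligiannidis and Lee (2018) for finite asymptotic variance of independence samplers. Some square-integrable function has no CLT, so by Roberts and Rosenthal (1997) the chain is not geometrically ergodic.

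Cuny and Lin (2026, Remark 2 after Proposition 3.8) ask whether a reversible Harris ergodic chain with a CLT for all of $L^2\log L$ must be geometrically ergodic. The case $\theta=1$ shows that it need not be. By Corollary 6, the property is equivalent to $m_n=O((\log n)/n)$, with or without reversibility.

**Conclusion.** For any stationary chain, the CLT holds for all functions under an integrable envelope $F\ge1$ exactly when $\sum b_n(F)^2$ is finite. If only the tails of the function are known, (1) is sufficient, and for nonatomic $\pi$ it is also necessary.

Geometric ergodicity enters through the single estimate $m_n=O((\log n)/n)$. It is not necessary for that estimate, and it does not determine the moment that is needed. To find that moment for a particular sampler, one estimates how quickly the sampler finds sets of small probability.
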